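# How Small Can the Random Graphs Be? From Global Alignment Features to Graph Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Global alignment kernels represent a large graph by its transportation distances to small random graphs. The usual justification is the triangle inequality, which applies only when the random graphs can approximate the input. For a typical input, this requires them to be nearly as large as the input itself. In this paper we show that exponentially smaller random graphs suffice. We use the Gromov–Wasserstein distance, which aligns the edges of two graphs directly. We prove that two $n$-node graphs with the same distance to every weighted graph on at most $D$ nodes differ in $O(n^2\log^2 n/D)$ edges after relabeling. This rate is optimal up to logarithmic factors for every $D$ up to a constant multiple of $n$. Thus polylogarithmic size determines every graph up to $o(n^2)$ edges. We also show that logarithmic size is necessary for this, and that exact reconstruction needs linear size. Polylogarithmic size still suffices for approximate reconstruction when the inputs have arbitrary node and edge weights. Finally, distances to graphs on 24 nodes determine almost every graph exactly.

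## 1 Introduction

Graph kernels can be built in two ways. The first counts small patterns inside the graph, and its expressive power has been studied at length through subgraph counts and the Weisfeiler–Leman (WL) hierarchy. The second aligns whole graphs with each other.

Wu et al. [18] obtained a positive-definite kernel of the second kind by aligning each input with small *random graphs* and using the alignment costs as features. Their intuition is that a small graph partitions the large one, and that these partitions reveal its global structure. Their formal argument uses the triangle inequality, which they show to be tight once the random graphs have as many nodes as the input. Their experiments use at most 30 nodes. This leaves open the question on which the approach rests: *how large must the random graphs be for the alignment costs to determine the input?*

The features in [18] first replace a graph by a few eigenvectors and then apply the earth mover's distance. To study the graph itself, we replace these two steps by the Gromov–Wasserstein (GW) distance, as in template-based graph networks [16]. Our theorems concern this version of the features.

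There are two reasons to expect small graphs to fail. A partition into $o(n)$ parts says almost nothing about the individual edges of a typical graph. Moreover, an alignment cost reports only the best partition, so it provides no counts. We overcome both obstacles by showing that an optimal partition with $D$ parts can force two graphs to agree on a partition with vastly more parts.

Our main contributions are the following.

- **Reconstruction of every graph.** Random graphs with $O(\epsilon^{-1}\log^2 n)$ nodes determine every $n$-node graph up to $\epsilon n^2$ edge edits (Theorem 1). With $O(\epsilon^{-2}\log^2 n)$ nodes, $O(\log n)$ bits of each distance are enough (Proposition 2).
- **A nearly matching lower bound.** Size $\Omega\big(\frac{\log n}{\epsilon\log(1/\epsilon)}\big)$ is necessary for all small $\epsilon\ge 1/n$ (Theorem 2).
- **Weighted inputs.** Size $O(\epsilon^{-3}\log^3 n)$ suffices for arbitrary weighted graphs, including distance matrices of geometric node embeddings (Theorem 3).
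- **Typical inputs.** Size 24 determines almost every graph up to isomorphism (Theorem 4).

## 2 Related Work

We first review embeddings based on small reference objects, and then results on determining a graph from its invariants.

### 2.1 Alignment with Small Graphs

The D2KE framework [17] turns a distance into a positive-definite kernel by measuring distances to random objects, and [18] applies it to graphs. The GW distance is due to Mémoli [14] and was extended to similarity matrices and networks in [15, 6]. Vincent-Cuaz et al. [16] use fused GW distances to learned templates as a graph representation.

GW distances to small graphs are equivalent to the microcanonical ground state energies of Borgs, Chayes, Lovász, Sós and Vesztergombi [5]. They proved that these energies, taken over all sizes, determine a dense graph limit. Their route passes through weak regularity partitions, which need exponentially many parts in $1/\epsilon^2$ [7]. It controls only the cut distance, in which two independent random graphs are close. To our knowledge, no earlier result bounds the edit distance using templates of sublinear size.

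### 2.2 Determining a Graph from Its Invariants

Dahan, Grohe, Neuen and Novotný [8] proved that $O(\epsilon^{-1}\log n)$-dimensional WL distinguishes graphs at edit distance $\epsilon n^2$, and logarithmic dimension is necessary [10]. WL counts tuples of all types and may use arbitrarily many colors. Alignment features provide only optimal values over $D$ parts, so those arguments do not apply. For local patterns, almost every graph fails to be determined by its induced subgraphs on $2\sqrt{\log_2 n}$ nodes [9], in contrast with Theorem 4.

We use several known ideas. Classifying nodes by their adjacency to a few anchors appears in [2, 1, 11], and Theorem 4 adapts the high-degree anchors of Babai, Erdős and Selkow [3]. The entropy increment is a variant of the argument behind weak regularity [12]. Repeatedly halving a family of candidates is standard in learning theory [13]. The main new step is to carry out these operations by linear maximization alone, without making most of the resulting node classes into parts.

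## 3 Weighted Graphs and Global Alignment Features

This section introduces the two building blocks: the alignment distance and the kernel derived from it.

### 3.1 Node Transportation via the GW Distance

A *weighted graph* is a triple $G=(V,\mu,A)$, where $\mu$ is a positive probability vector on the finite set $V$ and $A:V^2\to[0,1]$ is symmetric. Loops are allowed. A *simple graph* has uniform $\mu$ and its usual adjacency matrix. For simple graphs of equal order, $\mathrm{ed}(G,H)$ is the least number of edge insertions and deletions that make them isomorphic. We write $\log$ for the binary logarithm. Norms of functions on $V$ or $V^2$ are taken with respect to $\mu$.

Let $\omega=([q],a,K)$ be another weighted graph, and let $\Pi(\mu,a)$ be the set of couplings of $\mu$ and $a$. We view $\pi\in\Pi(\mu,a)$ as a fractional partition of $V$, whose $i$-th *part* is the column $\pi_i$, of mass $a_i$. The squared GW distance is

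$$
\begin{aligned}
\mathrm{GW}(G,\omega)&=\min_{\pi\in\Pi(\mu,a)}\sum_{u,v,i,j}\big(A(u,v)-K(i,j)\big)^2\pi(u,i)\pi(v,j)\\
&=\|A\|_2^2+\|K\|_2^2-2\max_{\pi\in\Pi(\mu,a)}\langle K,\pi^TA\pi\rangle .
\end{aligned}\tag{1}
$$

For simple graphs on $n$ nodes, $\mathrm{GW}(G,H)\le 2\,\mathrm{ed}(G,H)/n^2$.

### 3.2 The Global Alignment Kernel

Let $p$ be a distribution that has positive density on the weighted graphs of each size $q\le D$. Following [18], define

$$
k(G,H)=\int\phi_\omega(G)\phi_\omega(H)\,dp(\omega),\qquad \phi_\omega(G)=e^{-\gamma\,\mathrm{GW}(G,\omega)},\quad\gamma>0 .
$$

Write $G\equiv_D H$ if $\mathrm{GW}(G,\omega)=\mathrm{GW}(H,\omega)$ for every $\omega$ with at most $D$ nodes. The features are continuous in $\omega$, so

$$
k(G,G)+k(H,H)-2k(G,H)=0\iff G\equiv_D H .
$$

Thus $\equiv_D$ describes exactly what the kernel cannot distinguish.

For simple $G$, Jensen's inequality shows that $\mathrm{GW}(G,\omega)$ is at least the squared error of the best rank-$D$ approximation of $A$. For a uniformly random graph and $D=o(n)$, this error is $1/4-o(1)$. The triangle inequality therefore gives nothing useful at the sizes we consider.

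## 4 Graph Reconstruction from Small Random Graphs

We first express $\equiv_D$ in terms of partitions. We then prove the upper and lower bounds for simple graphs, and finally treat weighted and typical inputs.

### 4.1 From Features to Partitions

A *configuration* of $G$ consists of a partition $\pi\in\Pi(\mu,a)$ with $q$ parts and a tuple $x=(x_1,\dots,x_t)$ of nodes, called *anchors*. Anchors take no mass from the parts. The *size* of the configuration is $q+t$, and its *summary* is

$$
\big(\pi^TA\pi,\ \pi^TAe_{x_1},\dots,\pi^TAe_{x_t}\big).
$$

**Lemma 1.** *Let $G\equiv_D H$, and fix $a$ and $t$ with $q+t\le D$. The summaries of the configurations of $G$ and those of $H$ have the same convex hull.*

The proof is in Appendix A.1.

A *selection procedure* maintains a set of *survivors*, each of which is a configuration of $G$ or of $H$. It starts with the two configurations that have one part and no anchors. It may take three kinds of steps.

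- **Split.** Divide a specified part into two parts of specified masses, in all possible ways.
- **Anchor.** Append one anchor, in all possible ways.
- **Maximize.** Keep the survivors that maximize a specified linear function of the summary. The maximum is taken over both graphs together.

The steps may be chosen with full knowledge of $G$ and $H$. The size of a procedure is the size of its final configurations.

**Proposition 1.** *If $G\equiv_D H$, then the survivors of any procedure of size at most $D$ include a configuration of $G$ and a configuration of $H$ with the same summary.*

*Proof.* Every configuration can be extended in a Split or Anchor step, and earlier summaries are linear functions of later ones. Hence the final survivors are the lexicographic maximizers of a list of linear functions, over all configurations of the final shape. Append all coordinates of the summary to this list, so that the maximizing summary is unique. The lexicographic maximum over a compact set equals the one over its convex hull. By Lemma 1, it is attained in both graphs. ∎

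### 4.2 Reconstruction of Simple Graphs

Let $G$ and $H$ be simple graphs on $n\ge2$ nodes. A *frame* is a tuple $x$ of anchors from one of them, and $A$ denotes the adjacency matrix of that graph. For $c\in\{0,1\}^t$, the *cell* of $c$ is

$$
V_c(x)=\{v: A(x_i,v)=c_i\text{ for all }i\le t\}.
$$

A set $\mathcal F$ of frames is *homogeneous* if each cell size $n_c=|V_c(x)|$ is the same for all $x\in\mathcal F$. Empty cells are ignored. For a further node $z$, let $m_c(x,z)$ be the number of neighbors of $z$ in $V_c(x)$.

#### 4.2.1 Three Operations

We maintain the following invariant. There is exactly one survivor for each frame in the current set. Each of its parts is a union of cells, indexed by a set of words that does not depend on the frame.

Suppose the sizes $n_c$ for words of length $t$ are common to all frames. The following operations preserve the invariant.

**Marking $c$.** If $V_c$ is not yet a part, split a new part $\pi_*$ of mass $n_c/n$ from the part containing it. Then maximize $\sum_{i\le t}(2c_i-1)\,\pi_*^TAe_{x_i}$. This is at most $(n_c/n)\sum_i c_i$, with equality exactly when $\pi_*$ is supported on $V_c(x)$. Its mass then forces it to be the whole cell. No frame is lost.

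**Testing $m_c=m$.** Suppose an anchor $z$ has been appended and some current frame has $m_c(x,z)=m$. Mark $c$, and split its cell into parts $\pi_1,\pi_0$ of masses $m/n$ and $(n_c-m)/n$, omitting an empty part. Maximize $(\pi_1-\pi_0)^TAe_z$. This is at most $m/n$, with equality exactly when $\pi_1$ consists of the neighbors of $z$ in the cell. The surviving frames are those with $m_c(x,z)=m$.

**Testing an edge count.** Let $e_{cc'}(x)$ be the sum of $A$ over $V_c(x)\times V_{c'}(x)$. After marking $c$ and $c'$, we can maximize either $e_{cc'}$ or $-e_{cc'}$. If $e_{cc'}$ is not constant on the current frames, one of the two choices keeps at most half of them.

Each test adds at most two parts.

#### 4.2.2 Choosing the Anchors

Halving can make all frames agree, but it may leave only useless anchors. Algorithm 1 ensures that whenever this happens, the number of frames drops by a large factor.

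The algorithm uses a threshold $\delta>0$ and a *score*

$$
s(x,z)=\sum_c g_c\big(m_c(x,z)\big),
$$

where the functions $g_c\ge0$ depend only on the common cell sizes. Call $(x,z)$ *weak* if $s(x,z)\le\delta/2$.

> **Algorithm 1: Selecting a Common Partition**
>
> Let $\mathcal F$ consist of the two empty frames. While some $x^*\in\mathcal F$ and some node $z^*$ satisfy $s(x^*,z^*)>\delta$, perform a round:
>
> 1. Append an anchor, obtaining $n|\mathcal F|$ frames.
> 2. Choose at most $\lceil2\log n\rceil$ words $c$ such that at most $|\mathcal F|/n$ weak frames satisfy $m_c=m_c(x^*,z^*)$ for all of them. Test these equalities.
> 3. While some $m_c$ is not constant on the remaining frames, test its least frequent attained value.
> 4. Let $\mathcal F$ be the set of remaining frames.
>
> After the last round, while some $e_{cc'}$ is not constant, test it in a direction that keeps at most half of the frames.

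After each round $\mathcal F$ is nonempty and homogeneous, and all its frames received the same score in that round. The round *fails* if they are weak, and *succeeds* otherwise.

**Lemma 2.** *The words in Step 2 exist. If at most $S$ rounds succeed, Algorithm 1 terminates and has size at most $12(2S+1)\log n$.*

*Proof.* Draw $c$ with probability $g_c(m_c(x^*,z^*))/s(x^*,z^*)$. A weak frame $(x,z)$ agrees with $(x^*,z^*)$ at $c$ with probability at most $s(x,z)/s(x^*,z^*)<1/2$. After $\lceil2\log n\rceil$ independent draws, the expected number of agreeing weak frames is at most $n|\mathcal F|/n^2$. This proves the first claim.

A successful round multiplies $|\mathcal F|$ by at most $n$. A failed round ends with weak frames that passed Step 2, so it multiplies $|\mathcal F|$ by at most $1/n$. Since $|\mathcal F|$ starts at 2 and stays positive, at most $S+1$ rounds fail. Thus there are $t\le2S+1$ rounds.

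Each test in Step 3 or in the final phase at least halves the number of frames. So there are at most $1+t\log n$ such tests in total. Step 2 contributes at most $3t\log n$ tests. The size is therefore at most

$$
1+2(1+4t\log n)+t\le 12(2S+1)\log n. \qquad ∎
$$

**Theorem 1.** *Let $G$ and $H$ be simple graphs on $n\ge2$ nodes with $G\equiv_D H$.*

*(a) We have* $\ \mathrm{ed}(G,H)\le 144\,n^2\log^2 n/D$.

*(b) Suppose the neighborhoods of any two distinct nodes of $G$ differ in at least $\rho n>0$ nodes. If $D\ge180\rho^{-1}\log^2n$, then $G$ and $H$ are isomorphic.*

*Proof.* (a) Put $\delta=36\log^2n/D$. We may assume $\delta\le1$. Use the score

$$
s(x,z)=\frac1n\sum_c\min(m_c,\,n_c-m_c).\tag{2}
$$

The binary entropy function satisfies $h(u)\ge2\min(u,1-u)$. So a successful round increases the entropy of the distribution $(n_c/n)_c$ by more than $\delta$. This entropy never decreases and is at most $\log n$. Hence $S\le\log n/\delta$, and the procedure has size at most $36\log^2n/\delta=D$.

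By Proposition 1, a frame $x$ of $G$ and a frame $y$ of $H$ survive. They have the same sizes $n_c$ and the same edge counts $e_{cc'}$ for *all* cells, marked or not. Identify the node sets by any bijection that matches the cells. Let $A,B$ be the two adjacency matrices, and let $P$ be the operator that averages over cells. Then $PAP=PBP$.

Since the rounds have stopped, $s(x,z)\le\delta$ for every $z$. Therefore

$$
\|A-PA\|_1=\frac1{n^2}\sum_z\sum_c\frac{2m_c(n_c-m_c)}{n_c}\le2\delta .
$$

As $A$ is symmetric and $P$ contracts the $L^1$ norm,

$$
\|A-PAP\|_1\le\|A-PA\|_1+\|P(A-AP)\|_1\le 2\|A-PA\|_1 .\tag{3}
$$

The same holds for $B$. Thus $\|A-B\|_1\le8\delta$, and $\mathrm{ed}(G,H)\le4\delta n^2$.

(b) Let $U=\sum_c\binom{n_c}2$. Use $\delta=\rho/2$ and the score $s=U^{-1}\sum_c m_c(n_c-m_c)$, with $s=0$ if $U=0$. A successful round multiplies $U$ by less than $1-\rho/4$. So $S\le1+8\ln n/\rho\le7\log n/\rho$, and the size is at most $D$.

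Again frames $x$ of $G$ and $y$ of $H$ survive. If $U>0$, the hypothesis shows that the average of $s(x,z)$ over $z$ is at least $\rho$, which contradicts the stopping rule. So all cells are single nodes, and the equal edge counts give an isomorphism. ∎

For example, part (b) shows that size $O(\log^2n)$ determines every conference graph exactly.

At the cost of a factor $1/\epsilon$ in the size, the distances need only be known to polynomial precision.

**Proposition 2.** *Let $G,H$ be simple graphs on $n$ nodes with $\mathrm{ed}(G,H)=\epsilon n^2>0$. Some $\omega$ with $O(\epsilon^{-2}\log^2n)$ nodes satisfies $|\mathrm{GW}(G,\omega)-\mathrm{GW}(H,\omega)|\ge n^{-O(1)}$. The constants are absolute.*

The proof is in Appendix A.2.

### 4.3 Necessary Size of the Random Graphs

Fix integers $D,r,n$ and put $M=30D$. Assume

$$
1\le r\le M,\qquad n\ge48M,\qquad n\ge8\binom{2M}{r}.\tag{4}
$$

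For $X\subseteq[M]$ we define a bipartite graph $G_X$ with node weights.

- The *left nodes* are the triples $(b,u_1,u_2)\in[M]\times\{0,1\}^2$. The four nodes with a given $b$ form a *block*, which is *twisted* if $b\in X$.
- A *slot* is an element of $[M]\times\{0,1\}$. The *right nodes* are the $N=2\binom{2M}r$ pairs $(T,\beta)$, where $T$ is a set of $r$ slots and $\beta\in\{1,2\}$.
- In an untwisted block, $(b,u_1,u_2)$ is adjacent to $(T,\beta)$ when $(b,u_1)\in T$. In a twisted block, it is adjacent when $(b,u_\beta)\in T$.

Each left node has weight $w=\lceil n/(6M)\rceil/n$, and each right node has weight $\lfloor n/(4N)\rfloor/n$. The total left weight lies in $[2/3,3/4]$, and the total right weight lies in $[1/8,1/4]$. Any remaining weight goes to an isolated node.

Replacing each node by copies of weight $1/n$ gives a simple graph on $n$ nodes and changes no GW distance.

**Proposition 3.** *If $|X|$ and $|Y|$ lie in $[3D,\,M-3D]$, then $G_X\equiv_D G_Y$.*

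*Proof.* The two graphs have the same $L^2$ norm. By (1) and symmetry, it suffices to show that any value of $\langle K,\pi^TA\pi\rangle$ attained in $G_X$ can be matched or exceeded in $G_Y$. We refer to the at most $D$ parts as colors.

Fix the total left mass of each color. Let $\varphi_u$ be the color distribution of the left node $u$. Draw a non-left node $v$ in proportion to its weight, and put $Z=\sum_{u\sim v}\varphi_u$. Let $a'$ be the normalized color masses that remain for the non-left nodes. By linear programming duality, the best coloring of those nodes has value equal to a fixed positive multiple of

$$
\min_\psi\Big\{\mathbb E\max_i\big((KZ)_i-\psi_i\big)+\langle a',\psi\rangle\Big\}.
$$

It is therefore enough to find a left coloring of $G_Y$, with the same totals, whose vector $Z'$ satisfies

$$
\mathbb Ef(Z)\le\mathbb Ef(Z')\quad\text{for all convex } f.\tag{5}
$$

*Setting aside a few blocks.* The best value is a maximum of linear functions of $\varphi$. So we may take $\varphi$ to be a vertex of its transportation polytope. Its support is then a forest, so fewer than $D$ left nodes have more than one color. Set their blocks aside.

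Each remaining block has a vector of color counts modulo 2. The sum of all these vectors equals the sum of at most $D$ of them. Set those blocks aside too.

Let $E$ be the set of at most $2D$ blocks set aside. Outside $E$, each color $i$ occurs an even number $2p_i$ of times.

*Comparison with an urn.* Condition on $\beta$ and on the slots of $T$ that belong to blocks in $E$. This fixes the contribution $Z_E$ of those blocks. The rest of $T$ is a uniform subset, of some fixed size $j$, of the other slots.

Given $\beta$, each slot controls two left nodes. Regard it as an edge joining their colors. This multigraph has degrees $2p_i$, so it has an orientation in which color $i$ is the head of $p_i$ edges and the tail of $p_i$ edges.

Let $W_+$ and $W_-$ count the colors of the heads and of the tails of the $j$ chosen slots. Each has the law of the count vector $W$ of $j$ draws, without replacement, from an urn with $p_i$ balls of color $i$. Since $Z=Z_E+W_++W_-$, convexity gives

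$$
\mathbb Ef(Z)\le\mathbb Ef(Z_E+2W).
$$

*Realizing the urn in $G_Y$.* Copy the coloring of each block of $E$ to a distinct block of the same type in $G_Y$. For each color $i$, color $\lfloor p_i/2\rfloor$ further blocks entirely with $i$.

At most $D$ slots remain. Place them in at most $D/2$ untwisted blocks, where the color of a node depends only on $u_1$. These blocks can be reserved in advance, because $G_Y$ has at least $3D$ blocks of each type.

Now, for either value of $\beta$, every slot outside the copied blocks controls two nodes of one color, and $p_i$ such slots have color $i$. Hence $Z'$ has the law of $Z_E+2W$. This proves (5). ∎

**Theorem 2.** *There is a constant $c>0$ with the following property. Whenever $1/n\le\epsilon\le c$, there are simple graphs $G,H$ on $n$ nodes such that $\mathrm{ed}(G,H)>\epsilon n^2$ and $G\equiv_D H$ for some*

$$
D\ge\frac{c\log n}{\epsilon\log(1/\epsilon)} .
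$$

*Proof.* Take $G=G_X$ and $H=G_Y$ with $|X|=3D$ and $|Y|=27D$. We bound their GW distance, working with the node-weighted graphs and their matrices $A,B$.

Let $v$ be a node in a twisted block of $H$. Any other left node depends on a different slot for at least one value of $\beta$. Exactly one of two given slots lies in $T$ with probability at least $r/(2M)$. A non-left node has no neighbor in common with $v$. Hence, for every $v'\ne v$,

$$
\|B(v,\cdot)-B(v',\cdot)\|_1\ge\rho:=\frac r{32M}.
$$

Fix a coupling $\pi$ of the two graphs. Call $(u,v)$ *bad* if

$$
\sum_{u',v'}|A(u,u')-B(v,v')|\,\pi(u',v')\ge\rho/2,
$$

and *good* otherwise. The untwisted left nodes of $G$ fall into classes of two nodes with identical neighborhoods, each class having weight $2w$.

Suppose such a class has a good pair with a twisted node $v$. By the triangle inequality, all its good pairs end at $v$, so its bad pairs have mass at least $w$. Otherwise, all its pairs with twisted nodes are bad. In both cases its bad mass is at least half the mass it sends to twisted nodes.

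The untwisted nodes of $G$ and the twisted nodes of $H$ each have weight at least $0.6$. So at least $0.2$ is sent from the former to the latter, and the bad mass is at least $0.1$. Therefore

$$
\frac{2\,\mathrm{ed}(G,H)}{n^2}\ge\mathrm{GW}(G,H)\ge\frac\rho{20}=\frac r{19200D}.
$$

Put $c_0=1/40000$ and $c=c_0/8$, and choose

$$
r=\max\Big\{1,\Big\lfloor\frac{\log n}{2\log(1/\epsilon)}\Big\rfloor\Big\},\qquad D=\lfloor c_0r/\epsilon\rfloor .
$$

Then $\mathrm{ed}(G,H)>\epsilon n^2$, $D\ge r$, and $D$ has the stated size.

It remains to check (4). For $r=1$ it follows from $D\le c_0n$. For $r\ge2$ it follows from $n\ge 1/c$ and

$$
2M\le\binom{2M}r\le(60ec_0/\epsilon)^r\le\epsilon^{-r}\le\sqrt n. \qquad ∎
$$

Taking $\epsilon=1/n$ shows that exact reconstruction requires $D=\Omega(n)$.

### 4.4 Weighted Graphs and Typical Graphs

The tests of Section 4.2 rely on the fact that 0 and 1 are extreme edge weights. For general weights we replace them by sorting, at a polynomial cost.

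**Theorem 3.** *There is a constant $C$ with the following property. Let $G,H$ be weighted graphs with at most $n$ nodes, where $n\ge 2$, and let $0<\epsilon\le1$. If $G\equiv_D H$ for some $D\ge C\epsilon^{-3}\log^3n$, then $\mathrm{GW}(G,H)\le\epsilon$.*

In particular, this applies to node embeddings $\boldsymbol u_v\in[0,1]^d$, with any node weights and $A(v,v')=\|\boldsymbol u_v-\boldsymbol u_{v'}\|_2/\sqrt d$. The bound does not depend on $d$.

For most graphs, a constant size is enough.

**Theorem 4.** *Let $G$ be a uniformly random simple graph on $n$ nodes. With probability $1-o(1)$, every simple graph $H$ on $n$ nodes with $G\equiv_{24}H$ is isomorphic to $G$.*

The proofs are in Appendices A.3 and A.4.

## 5 Conclusion and Future Work

We have determined, up to logarithmic factors, how large the random graphs in a GW alignment kernel must be to determine a simple graph to a given accuracy. They can be exponentially smaller than the input, even when none of them approximates it.

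These results concern the information in the features. They give no efficient algorithm for computing GW distances, and no useful bound on the number of random graphs to draw. The proofs also use nonuniform node weights on the random graphs.

Three questions remain: i) whether the right size at constant accuracy is $\log n$ or $\log^2n$; ii) whether the rate $1/D$ extends to weighted inputs; and iii) whether size polynomial in $1/\epsilon$, independent of $n$, determines a graph up to cut distance $\epsilon$.

## References

[1] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Programming*, 2002.

[2] L. Babai. On the complexity of canonical labeling of strongly regular graphs. *SIAM J. Comput.*, 1980.

[3] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.

[4] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.

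[5] C. Borgs, J. Chayes, L. Lovász, V. T. Sós, K. Vesztergombi. Convergent sequences of dense graphs II: Multiway cuts and statistical physics. *Ann. of Math.*, 2012.

[6] S. Chowdhury, F. Mémoli. The Gromov–Wasserstein distance between networks and stable network invariants. *Information and Inference*, 2019.

[7] D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. *GAFA*, 2012.

[8] A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

[9] Y. Demidovich, Y. Panichkin, M. Zhukovskii. Reconstruction of graph colourings. arXiv:2308.01671, 2023.

[10] Edit distance and domination within Weisfeiler–Leman classes. arXiv:2612.11574, 2026.

[11] E. Fischer, A. Matsliah. Testing graph isomorphism. *SIAM J. Comput.*, 2008.

[12] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

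[13] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[14] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[15] G. Peyré, M. Cuturi, J. Solomon. Gromov–Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.

[16] C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Template based graph neural network with optimal transport distances. *NeurIPS*, 2022.

[17] L. Wu, I. E.-H. Yen, F. Xu, P. Ravikumar, M. Witbrock. D2KE: From distance to kernel and embedding. arXiv:1802.04956, 2018.

[18] L. Wu, I. E.-H. Yen, Z. Zhang, K. Xu, L. Zhao, X. Peng, Y. Xia, C. Aggarwal. Scalable global alignment graph kernel using random features: From node embedding to graph embedding. *KDD*, 2019.

## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 1

For a symmetric matrix $J$ with entries in $[-\frac12,\frac12]$, let $\omega_J$ have node weights $a$ and edge weights $\frac12+J_{ij}$. The sum of the entries of $\pi^TA\pi$ does not depend on $\pi$. So (1) gives

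$$
\mathrm{GW}(G,\omega_J)-\mathrm{GW}(G,\omega_0)=\kappa(a,J)-2\max_\pi\langle J,\pi^TA\pi\rangle,\tag{6}
$$

where $\kappa(a,J)$ does not depend on $G$. Thus the two sets of matrices $\pi^TA\pi$ have the same support function. This proves the case $t=0$.

For $t>0$, apply this case to the masses $((1-t\eta)a,\eta,\dots,\eta)$, where $t\eta$ is smaller than every node weight. A partition with these masses has the form $(\tilde\pi,\eta z_1,\dots,\eta z_t)$, where the $z_i$ are probability vectors. The tuple

$$
(\tilde\pi^TA\tilde\pi,\ \tilde\pi^TAz_1,\dots,\tilde\pi^TAz_t)\tag{7}
$$

is a fixed linear function of its summary. So these tuples have the same convex hull for $G$ and $H$.

The matrix $\pi=\tilde\pi+\eta(\sum_iz_i)a^T$ belongs to $\Pi(\mu,a)$ and differs from $\tilde\pi$ by total mass $t\eta$. Conversely, given any $\pi\in\Pi(\mu,a)$ and any $z_i$, remove $\eta\sum_iz_i$ from the rows of $\pi$. Moving at most $t\eta$ mass between parts then gives a valid $\tilde\pi$.

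Hence the set of tuples (7) is within entrywise Hausdorff distance $O(t\eta)$ of the set of tuples $(\pi^TA\pi,\pi^TAz_1,\dots,\pi^TAz_t)$. The latter are affine in $(z_1,\dots,z_t)$, so their convex hull is that of the summaries. Let $\eta\to0$. ∎

### A.2 Proof of Proposition 2

Note that $n^{-2}\le\epsilon\le1/2$. Run the rounds of Algorithm 1 with the score (2) and $\delta=\epsilon/20$, omitting the final phase. By Lemma 2, both the size and $\log|\mathcal F|$ are $O(\epsilon^{-1}\log^2n)$.

Fix $x\in\mathcal F$, say from $G$. For $y\in\mathcal F$, let $d_{cc'}(y)=e_{cc'}(y)/(n_cn_{c'})$. Round $d_{cc'}(x)$ to $R_{cc'}\in\{0,1\}$, and put $\ell_{cc'}(y)=|d_{cc'}(y)-R_{cc'}|$. This is affine in the density.

Draw $(c,c')$ with probability $n_cn_{c'}/n^2$. Then $\mathbb E\ell_{cc'}(y)$ is the $L^1$ distance between the graph of $y$ and the block matrix $R$. By (3),

$$
\mathbb E\ell_{cc'}(x)\le\|A-PAP\|_1\le\epsilon/5 .
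$$

By the triangle inequality, $\mathbb E\ell_{cc'}(y)\ge2\epsilon-\epsilon/5$ for every $y\in\mathcal F$ from $H$.

Chernoff's inequality and a union bound give $O(\epsilon^{-2}\log^2n)$ pairs $(c,c')$ whose average $\hat\ell$ satisfies $\hat\ell(x)\le\epsilon/2$ and $\hat\ell(y)\ge\epsilon$ for all such $y$. Mark these cells. Then $\hat\ell$ extends to an affine function of the summary, with values in $[0,1]$ on all configurations.

Every maximization used so far attained the explicit upper bound stated in Section 4.2.1. Let $\Gamma\ge0$ be the sum of the shortfalls from these bounds. It vanishes exactly on the survivors.

For fixed anchors $y$, the function $\Gamma$ is affine in $\pi$, and it is a multiple of $1/n$ on integral partitions. All part masses are multiples of $1/n$, so every partition is a convex combination of integral ones. There are two cases.

- If $y\notin\mathcal F$, then $\Gamma\ge1/n$.
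- If $y\in\mathcal F$, the entries of $\pi$ differ from those of its surviving partition by at most $2n\Gamma$ in total. So $\hat\ell$ differs from $\hat\ell(y)$ by at most $4n^3\Gamma$.

Hence the minimum of $\hat\ell+4n^3\Gamma$ is at most $\epsilon/2$ for $G$ and at least $\epsilon$ for $H$.

This function has $n^{O(1)}$ coefficients, each of size $n^{O(1)}$. Apply the approximation of Appendix A.1 with a sufficiently small $\eta=n^{-O(1)}$. It gives masses and a symmetric matrix $J$, with entries of size $n^{O(1)}$, for which the two maxima of $\langle J,\pi^TA\pi\rangle$ differ by at least $\epsilon/4$. Rescale $J$ into $[-\frac12,\frac12]$. By (6), either $\omega_J$ or $\omega_0$ gives the required gap. ∎

### A.3 Proof of Theorem 3

**Sorted cells.** For a frame $x$, the *profile* of a node $v$ is $(A(x_i,v))_{i\le t}$. Cells are the classes of nodes with equal profiles. Lay the cells on $[0,1)$ in decreasing lexicographic order of profile, as intervals whose lengths equal their weights. We use the following notation.

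- $C_x(\alpha)$ is the cell interval containing $\alpha$.
- $\bar A_x(\alpha,\alpha')$ is the average edge weight between the cells at $\alpha$ and $\alpha'$.
- $L_x(\alpha)\in\mathbb R^t$ is the integral of the profile over $[0,\alpha)$. It is affine on each cell interval.

For a further anchor $z$, the last coordinate of $L_{(x,z)}$ is concave on each cell interval $C$ of $x$. For $\alpha\in C$, let $g_{x,z}(\alpha)$ be its height above its chord on $C$, divided by $|C|$.

Rescale $C$ to $[0,1)$, and let $f$ be the decreasing rearrangement of $A(z,\cdot)$ on the cell. At position $\sigma$,

$$
g_{x,z}=(1-\sigma)\int_0^\sigma f-\sigma\int_\sigma^1f .
$$

Subtracting the constant $f(\sigma)$ from $f$ shows that

$$
0\le g_{x,z}(\alpha)\le1-\frac{|C_{(x,z)}(\alpha)|}{|C_x(\alpha)|}\le\ln\frac{|C_x(\alpha)|}{|C_{(x,z)}(\alpha)|}.\tag{8}
$$

The integral over $\sigma$ equals $\frac14\iint|f(\sigma)-f(\sigma')|$. So, with $P$ denoting averaging over the cells of $x$,

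$$
\|A(z,\cdot)-PA(z,\cdot)\|_1\le4\int_0^1g_{x,z}.\tag{9}
$$

**Sample points.** Put $\delta=\epsilon/33$ and $T=\lceil(1+\ln n)/\delta\rceil$. There are at most $N=4n^T$ frames of length at most $T$. Let $m$ be the least even integer that is at least $4\delta^{-1}\ln(4N^2)$. Draw $\alpha_1,\dots,\alpha_m$ independently and uniformly, and write $\hat g(x,z)=\frac1m\sum_jg_{x,z}(\alpha_j)$.

With positive probability, the following hold for all frames of length at most $T$.

1. $\frac1m\sum_j\ln(1/|C_x(\alpha_j)|)\le1+\ln n$.
2. If $\hat g(x,z)\le\delta$, then $\int g_{x,z}\le2\delta$.
3. If $\bar A_x$ and $\bar A_y$ agree at all pairs $(\alpha_j,\alpha_l)$, then they differ on a set of measure at most $\delta$.
4. No $\alpha_j$ is a cell endpoint. If $L_x(\alpha_j)=L_y(\alpha_j)$, then $L_x$ and $L_y$ coincide near $\alpha_j$.

Indeed, $\mathbb E|C_x(\alpha)|^{-1}\le n$, so Markov's inequality bounds the failure probability of item 1 by $e^{-m}$ per frame. Chernoff's inequality gives $e^{-\delta m/4}$ per frame for item 2. The $m/2$ disjoint pairs of points give $e^{-\delta m/2}$ per pair of frames for item 3. Item 4 holds almost surely. Fix such points.

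**Sorting.** The parts will be indexed by the intervals between a set of *cuts*. Initially the cuts are $0$, $1$ and the $\alpha_j$. Adding a cut is a Split step.

A configuration $(\pi,x)$ is *sorted* if the mass of each cell in each part equals the length of the intersection of their intervals. For a cut $\beta$, let $L_i^\pi(\beta)$ be the sum of $\pi_I^TAe_{x_i}$ over the parts $I\subseteq[0,\beta)$. To *sort* means to maximize $L_1^\pi$ at each cut in turn, then $L_2^\pi$ at each cut, and so on.

For a fixed frame, the maximizers are exactly the sorted configurations. The first maximizations arrange the nodes by $A(x_1,\cdot)$, the next arrange each tied class by $A(x_2,\cdot)$, and so on. A sorted configuration has $L^\pi(\beta)=L_x(\beta)$. It also stays sorted when a cut or the last anchor is removed.

We maintain this invariant: the survivors are all sorted configurations with frames in a set $\mathcal F$, and these frames share the values of $L_x$ at all cuts. Between rounds, they also share each interval $C_j=C_x(\alpha_j)$, and its endpoints are cuts.

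**A round.** Suppose $\hat g(x,z)>\delta$ for some $x\in\mathcal F$ and some $z$. Append an anchor. Maximize the average over $j$ of the height of $L_{t+1}^\pi(\alpha_j)$ above its chord on $C_j$, divided by $|C_j|$. This is a linear function of the summary.

For fixed $(x,z)$, the values at the endpoints of $C_j$ do not depend on $\pi$. The values at all the $\alpha_j$ are maximal when $\pi$ is sorted for $(x,z)$. So the surviving frames are those that maximize $\hat g$, and all their sorted configurations survive. Now sort.

Next we make the new cell at each $\alpha_j$ common to all frames. By item 4, every current function $L_x$ agrees near $\alpha_j$ with one affine function $\Lambda$. Add a cut at the largest right endpoint $\beta$ of the current intervals $C_x(\alpha_j)$, and sort.

Profiles decrease lexicographically, so $L_x(\beta)\le_{\rm lex}\Lambda(\beta)$, with equality exactly when the cell reaches $\beta$. Only those frames survive. Do the same with the smallest left endpoint among the remaining frames. Repeating this for every $j$ restores the invariant with at most $2m$ new cuts.

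**Conclusion.** By (8), each round increases $\frac1m\sum_j\ln(1/|C_j|)$ by more than $\delta$. By item 1, there are fewer than $T$ rounds. The procedure therefore has size $O(mT)=O(\epsilon^{-3}\log^3n)$.

Proposition 1 gives surviving configurations of $G$ and $H$, with frames $x$ and $y$, that have equal summaries. Each cell $C_j$ is a union of parts. Hence $\bar A_x$ and $\bar A_y$ agree at all sampled pairs, and item 3 gives $\|\bar A_x-\bar A_y\|_1\le\delta$.

By the stopping rule, item 2, (9) and (3), each graph is within $L^1$ distance $16\delta$ of its cell averages. Couple the graphs by laying their nodes inside the intervals of their cells. Under this coupling their $L^1$ distance is at most $33\delta$. Edge weights lie in $[0,1]$, so $\mathrm{GW}(G,H)\le\epsilon$. ∎

### A.4 Proof of Theorem 4

With probability $1-o(1)$, the five largest degrees of $G$ are distinct [3; 4, Chapter 3].

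Any four nodes divide the other nodes into 16 cells by adjacency. Define the *signature* of one of these other nodes as the vector of its numbers of neighbors in the 16 cells.

For four fixed nodes, all cells have at least $n/20$ nodes except with probability $e^{-\Omega(n)}$. Fix two other nodes, and condition on such cells and on the edge between the two nodes. The 16 coordinates of the difference of their signatures are independent, and each vanishes with probability $O(n^{-1/2})$. So the signatures coincide with probability $O(n^{-8})$. A union bound over the $n^6$ choices shows that, with probability $1-o(1)$, signatures are distinct for every choice of four nodes.

Assume both properties, and let $H\equiv_{24}G$. We apply Proposition 1 to the following procedures.

1. Split off mass $i/n$ and maximize its degree sum. Doing this separately for each $i$ shows that the graphs have the same degree sequence. Hence the four nodes of largest degree are uniquely determined in both graphs. Four splits make them individual parts.
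2. Split mass $i/n$ from the remaining nodes and maximize its agreement with a word $c\in\{0,1\}^4$, as in marking. Full agreement is possible exactly when that cell has at least $i$ nodes. So the cell sizes agree, and we can mark all cells. There are now 20 parts.
3. Split mass $i/n$ from one cell and maximize the 16 coordinates of its signature sum in order. This selects the $i$ lexicographically largest signatures. Doing this separately for each $i$ shows that corresponding cells have the same lists of signatures.

Signatures are distinct, so they define a bijection between the graphs. Any two nodes in the cells can be made individual parts with at most four more splits, by splitting off first their predecessors in signature order and then the nodes themselves.

This procedure has at most 24 parts, and exactly one configuration of each graph survives. Their summaries are equal, so the bijection preserves all adjacencies among the two nodes and the four nodes of largest degree. The two nodes were arbitrary, so the bijection is an isomorphism. ∎
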